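\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{thmtools,thm-restate}
\usepackage[margin=0.9in]{geometry}
\usepackage[linesnumbered,lined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\AlgProduct}{\textsc{Alg-Product}}
\newcommand{\AlgCoarsen}{\textsc{Alg-Coarsen}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\EFx}{\mathrm{EFx}}
\newcommand{\I}{\mathcal I}
\newcommand{\Sup}{\mathcal S}
\newcommand{\V}{\mathcal V}
\renewcommand{\O}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bfseries An Approximation Scheme for the Nash Product\\ with Few Agent Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider dividing indivisible goods among $n$ agents so as to maximize the \emph{Nash product}, that is, the product of the values the agents receive. Guarantees for this objective are usually stated for its $n$-th root, the Nash social welfare. An approximation scheme for the root bounds the loss in the product only by $(1+\eps)^n$.

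We show that for \emph{identical} additive valuations, the product itself can be approximated within $1+\eps$ in polynomial time, for every fixed $\eps>0$. Nash social welfare is therefore approximable within $1+\eps/n$. The same holds for any fixed number of distinct additive valuations, even when arbitrarily many agents with \emph{binary} valuations are added. The algorithm is deterministic, and the degree of its running time does not depend on $\eps$. The error cannot be made polynomially small: for every $c>0$, a factor of $1+n^{-c}$ for the product is NP-hard already for identical valuations. For identical valuations, the method extends to concave objectives with a Lipschitz derivative. For example, it minimizes the sum of squared loads on $n$ identical machines within a factor of $1+\eps/n$.
\end{abstract}

\section{Introduction}
\label{sec:Introduction}

This paper concerns the division of indivisible goods among $n$ agents when the goal is to maximize the \emph{Nash product}, the product of the agents' values for their bundles. Under additive valuations, a maximizer is Pareto optimal and envy-free up to one good \cite{CKM16}, but it is NP-hard to find. Approximation algorithms are usually evaluated on the $n$-th root of the product, the \emph{Nash social welfare} ($\NSW$). In general the root is unavoidable: maximizing $\NSW$ is APX-hard \cite{Lee17}, so the product is hard to approximate within $\gamma^n$ for some $\gamma>1$. Cole and Gkatzelis \cite{CG15} obtained a constant factor for $\NSW$. It was later lowered to $e^{1/e}+\eps$ \cite{BKV18b,FL24}, and recently below $e^{1/e}$ \cite{V26}.

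Stronger results hold when the valuations are simple. Barman, Krishnamurthy and Vaish \cite{BKV18a} analyzed greedy algorithms for two such cases. For \emph{binary} valuations their algorithm is exact (see also \cite{DS15}). For \emph{identical} valuations, it approximates $\NSW$ within $1.061$. The identical case also has a polynomial-time approximation scheme (PTAS) \cite{NR14,GHMV22}, which is closely related to schemes for load balancing \cite{AAWY98,JKV16}. There is likewise a PTAS for any fixed number of distinct additive valuations; see \cite{NE26} and the references there. Inoue and Kobayashi \cite{IK22} remarked that the ratio for identical valuations seemed to allow no further improvement. They turned to additive error, and achieved $\eps$ times the largest value of a good.

In all of these approximation results, \emph{every} agent may incur a small error. The errors multiply, so the factor guaranteed for the product is $1.061^n$ or $(1+\eps)^n$. Running a PTAS with accuracy $\eps/n$ removes this loss but takes exponential time, and the problem is strongly NP-hard. We ask whether a polynomial-time algorithm can keep the \emph{total} error below $\eps$, however many agents there are.

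\paragraph{Our results and techniques}
We show that it can. The Nash product has a PTAS when the agents have a fixed number of distinct additive valuations, and any number of agents with binary valuations may be present as well (Theorem~\ref{thm:Product}). This class contains both cases studied in \cite{BKV18a}. In terms of $\NSW$, the ratio improves from $1+\eps$ to $1+\eps/n$. The exponent of $n$ is optimal, because a ratio of $1+n^{-1-c}$ is NP-hard for every $c>0$ (Theorem~\ref{thm:Hardness}). The running time is doubly exponential in $1/\eps$, so this is a result about approximability and does not replace the greedy algorithm in practice.

The algorithm starts from a configuration linear program, in which each agent holds a lottery over bundles. Feng and Li \cite{FL24} used such a program for $\NSW$, together with the rounding of Shmoys and Tardos \cite{ST93}, which is also our last step. Three ideas lie between the program and that step.

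First, the logarithm is smooth. If an agent's value is perturbed by a relative amount $\eta$, the loss is only $\O(\eta^2)$ once linear terms are set aside. We round in stages of decreasing precision, as Karmarkar and Karp \cite{KK82} do for bin packing. About $1/\eta$ agents are handled at precision $\eta$, so the second-order losses form a convergent series.

Second, the linear terms nearly cancel. In an optimal solution, a more valuable good is accompanied by a less valuable remainder. This extends the property behind the analysis in \cite{BKV18a}, which is that no remainder exceeds the value of the poorest bundle. It lets us split the goods into about $1/\eta$ cells, such that moving value among the holders of one cell has almost no first-order effect.

Third, the coarsest stages would still lose a constant. No rounding of the linear program can avoid this, since there are three identical agents and fifteen goods for which an equal split exists in the program but not in any allocation \cite{KMM18}. We therefore require each lottery to take a fixed number of goods from each coarse range of values. This needs only constantly many integer variables, and it lets the rounding stop before the expensive stages. Relaxations with few integer variables \cite{J10}, and with integral counts per range of values \cite{BRVW21}, have been used in scheduling to bound the error on each machine. Here they bound the tail of a sum over all agents.

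For identical valuations, the logarithm can be replaced by any concave function with a Lipschitz derivative (Theorem~\ref{thm:Smooth}). One consequence is that items which fit into $n$ unit bins can be packed into $n$ bins with total squared overflow at most $\eps$. In contrast, if no overflow is allowed, it is NP-hard to come within any additive constant of the optimal number of bins \cite{OAI26,DA26}.

\section{Preliminaries}
\label{sec:Preliminaries}

\paragraph{Problem instance}
An instance $\I=\langle [n],[m],\V\rangle$ has agents $[n]$, goods $[m]$, and a valuation $v_i:2^{[m]}\to\mathbb Z_{\ge0}$ in $\V$ for each agent $i$. A valuation $v$ is \emph{additive} if $v(G)=\sum_{j\in G}v_j$ for all $G\subseteq[m]$. Numbers are given in binary, agents and goods are listed individually, and $|\I|$ is the length of the input.

\paragraph{Binary agents and types}
Agent $i$ is \emph{binary} if $v_i(G)=g_i(|G\cap\Gamma_i|)$, where $\Gamma_i\subseteq[m]$ and $g_i$ is a nondecreasing concave function with $g_i(0)=0$, given as a table. The choice $g_i(r)=r$ gives binary additive valuations, and the general form is the concave model of \cite{BKV18a}. An instance \emph{has $k$ types} if every agent is either binary or has one of $k$ given additive valuations $v^1,\dots,v^k$. Binary agents may all differ and do not count towards $k$. Valuations are \emph{identical} if all agents share one additive valuation $v$.

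\paragraph{Allocation}
An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of $[m]$. A \emph{partial} allocation may leave goods unassigned. For identical valuations, $A$ is $\EFx$ if $v(A_i)-v_j\le v(A_{i'})$ for all agents $i,i'$ and all $j\in A_i$ with $v_j>0$. We view multisets of goods and fractional bundles as vectors $a\in\mathbb R_{\ge0}^m$. For $C\subseteq[m]$ and weights $w_j$, we write $a(C)=\sum_{j\in C}a_j$, $w_C(a)=\sum_{j\in C}w_ja_j$, and $w(a)=\sum_j w_ja_j$.

\paragraph{Nash product}
The \emph{Nash product} of $A$ is $\Pi(A)=\prod_{i\in[n]}v_i(A_i)$, and $\NSW(A)=\Pi(A)^{1/n}$. We write $A^*$ for a maximizer. We assume $\Pi(A^*)>0$, since otherwise every allocation is optimal.

\paragraph{Two known tools}
The following results are used without proof.

\begin{fact}[\cite{L83,K87}]
\label{fact:Lenstra}
A rational mixed-integer linear program with $q$ integer variables and encoding length $L$ can be solved in time $2^{q^{\O(1)}}L^{\O(1)}$.
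\end{fact}

\begin{fact}[\cite{ST93,BCKM13}]
\label{fact:Rounding}
Let $x_1,\dots,x_n$ be rational fractional bundles with $\sum_i x_{i,j}\le1$ for every good $j$, and fix an ordering of the goods for each agent. In polynomial time one can list a distribution over partial allocations $A$ with $\Pr[j\in A_i]=x_{i,j}$ for all $i,j$, such that every outcome satisfies
\[
\lfloor x_i(P)\rfloor\le|A_i\cap P|\le\lceil x_i(P)\rceil
\]
for every agent $i$ and every prefix $P$ of its ordering.
\end{fact}

\section{Main Results}
\label{sec:Results}

Our main result is the approximation scheme in Theorem~\ref{thm:Product}. Theorem~\ref{thm:Smooth} extends it to other objectives, and Theorem~\ref{thm:Hardness} limits how far it can be improved. The proofs are in Sections~\ref{sec:Product}, \ref{sec:Smooth} and \ref{sec:Hardness}. The letter $f$ stands for a computable function.

\begin{restatable}[\textbf{Few types}]{theorem}{ThmProduct}
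\label{thm:Product}
Given $\eps>0$ and an instance $\I$ with $k\ge1$ types and any number of binary agents, a deterministic algorithm finds, in time $f(k,\eps)\cdot|\I|^{k+\O(1)}$, an allocation $A$ with
\[
\Pi(A)\ge\frac{\Pi(A^*)}{1+\eps},\qquad\text{and hence}\qquad \NSW(A)\ge\frac{\NSW(A^*)}{1+\eps/n}.
\]
For identical valuations, $A$ can also be required to be $\EFx$.
\end{restatable}

\begin{restatable}[\textbf{Smooth objectives}]{theorem}{ThmSmooth}
\label{thm:Smooth}
Consider identical valuations, and let $\mu=v([m])/n$. Let $F:\mathbb R_{\ge0}\to\mathbb R$ be concave and computable to any precision in polynomial time, and suppose that $F'$ is $\beta$-Lipschitz on $[0,4\mu]$ for a given rational $\beta>0$. Then, in $f(\eps)$ times polynomial time, one can find an allocation $A$ for which $\sum_iF(v(A_i))$ is within an additive $\eps\beta\mu^2$ of its maximum over all allocations.
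\end{restatable}

\begin{restatable}[\textbf{Hardness}]{theorem}{ThmHardness}
\label{thm:Hardness}
For every constant $c>0$, it is NP-hard to approximate the Nash product within $1+n^{-c}$, or $\NSW$ within $1+n^{-1-c}$, even for identical valuations.
\end{restatable}

\section{Few Types: Proof of Theorem~\ref{thm:Product}}
\label{sec:Product}

We begin by restating the main theorem.
\ThmProduct*

The algorithm, \AlgProduct{} (Algorithm~\ref{alg:Product}), has three steps. It computes lotteries that are at least as good as $A^*$ (Lemma~\ref{lem:Plan}), turns them into fractional bundles (Lemma~\ref{lem:Main}), and rounds those bundles (Lemma~\ref{lem:Bundle}). We first derive the theorem from these lemmas. We then prove Lemma~\ref{lem:Main}, which is the central step.

Fix a power of two $\delta\le1/8$, to be chosen at the end, and let $M=nm/\delta$. A \emph{precision} is a number $\eta\in\{\delta,\delta/2,\delta/4,\dots\}$. Constants hidden by $\O(\cdot)$ are absolute. We write $\varphi=\ln$. Lemmas~\ref{lem:Main}--\ref{lem:Cells} use only the following property of $\varphi$:
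\begin{equation}
\label{eqn:Smooth}
\varphi\text{ is strictly concave, and }\varphi'\text{ is $4$-Lipschitz, on }[1/2,7].
\end{equation}

\paragraph{Scales and configurations}
For each type $t$, the algorithm tries every power of two $h_t$ with $1\le h_t\le v^t([m])$ as a \emph{scale}, and divides $v^t$ by $h_t$. Scaling does not change the ratio of two Nash products. The definitions below refer to a single type, whose scaled values we denote by $v_j$.

A good is \emph{big} if $v_j>4$, and \emph{ordinary} if $0<v_j\le4$. The \emph{weight} of an ordinary good is $w_j=\lceil Mv_j\rceil/M\in(0,4]$. A \emph{configuration} is a multiset $S$ of ordinary goods with $1\le w(S)\le5$.

\paragraph{Classes and signatures}
For each precision $\eta$, we partition the ordinary goods into \emph{$\eta$-classes}. The goods of weight less than $\eta$ form the \emph{small} class. The other goods are grouped into \emph{large} classes according to which interval
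\[
\bigl[\,2^p(1+b\eta),\;2^p(1+(b+1)\eta)\,\bigr),\qquad p,b\in\mathbb Z,\quad \log_2\eta\le p\le2,\quad 0\le b<1/\eta,
\]
contains their weight. There are $\O(\eta^{-1}\log\eta^{-1})$ classes. Two weights in a large class are within a factor of $1+\eta$ and differ by at most $4\eta$. For $\eta<\delta$, each $\eta$-class lies inside a $2\eta$-class.

The \emph{signature} of a configuration $S$ is the list of counts $S(K)$ over the large $\delta$-classes $K$. Each count is at most $5/\delta$, so there are $2^{\O(\delta^{-1}\log^2\delta^{-1})}$ signatures.

\paragraph{The relaxation}
A \emph{plan} makes one of the following choices for each agent.
\begin{itemize}
\item An agent of one of the $k$ types may get a lottery $(y_{i,S})_S$ over configurations that \emph{all have the same signature}. Its score is $\sum_Sy_{i,S}\,\varphi(w(S))$.
\item Such an agent may instead get a lottery over single big goods $j$. Its score is $\mathbb E[\ln v_j]$.
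\item A binary agent gets a fractional bundle $x_i$ supported on $\Gamma_i$, and a lottery over integers $r\in\{1,\dots,|\Gamma_i|\}$ with mean $x_i(\Gamma_i)$. Its score is $\mathbb E[\ln g_i(r)]$.
\end{itemize}
In expectation, at most one unit of each good may be used in total. The \emph{score} of a plan is the sum of the agents' scores.

In computations, each logarithm is replaced by a fixed rational approximation with error less than $1/(100M^2)$. This changes the score of a plan by at most $\delta$. On the multiples of $1/M$ in $[1,5]$, the second differences of $\ln$ are less than $-1/(25M^2)$, so the approximations remain strictly concave there. The word \emph{optimal}, for plans and linear programs, refers to these rational scores. The resulting errors of $\O(\delta)$ are included in the bounds below.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{An instance with $k$ types, and a parameter $\delta$.}
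\KwOut{An allocation.}
\BlankLine
\ForEach{choice of scales $(h_1,\dots,h_k)$ for which a plan exists}{
  Compute an optimal plan.\;
  For each type, run \AlgCoarsen{} (Algorithm~\ref{alg:Coarsen}) to get fractional bundles $x_i$ for the agents that hold configurations.\;
  For every other agent $i$, let $x_i$ be its expected bundle in the plan.\;
  Apply Fact~\ref{fact:Rounding} to $x_1,\dots,x_n$ and record all outcomes. An agent that holds configurations lists its ordinary goods first, by nonincreasing weight.\;
}
\KwRet a recorded outcome of largest Nash product, with unassigned goods added arbitrarily.
\caption{Approximation Scheme for the Nash Product (\AlgProduct{})}
\label{alg:Product}
\end{algorithm}

\begin{lemma}
\label{lem:Plan}
For given scales, in time $f(k,\delta)\cdot|\I|^{\O(1)}$ one can compute an optimal plan or decide that no plan exists. For some choice of scales, there is a plan of score at least $\ln\Pi(A^*)$, where $\Pi$ is evaluated on the scaled values.
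\end{lemma}
\begin{proof}
Fix a type $t$ and a signature $\sigma$, and list the ordinary goods by weight, so that each class is consecutive. Build a layered acyclic graph whose arcs choose the multiplicity of the next good. A node records the current good, the weight chosen so far, and the number of goods chosen from the current class. Keep only the paths that leave every large class with the count prescribed by $\sigma$ and end with weight in $[1,5]$. The graph has size polynomial in $m$ and $M$, and its source-to-sink paths are exactly the configurations of signature $\sigma$.

The sum of the lotteries of $n_{t,\sigma}$ agents with this signature is a flow of value $n_{t,\sigma}$. Conversely, such a flow decomposes into polynomially many paths and can be shared equally among $n_{t,\sigma}$ agents. The use of goods and the score are linear in the flow. Lotteries over big goods can be aggregated in the same way, and the conditions on binary agents are already linear. So we obtain a mixed-integer program whose only integer variables count the agents of each type that have a given signature or hold big goods. Fact~\ref{fact:Lenstra} gives the first claim.

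For the second claim, let $\ell$ be the least value that $A^*$ gives to an agent of type $t$, and choose $h_t$ so that $1\le\ell<2$ after scaling. Ignore goods that are worthless to their owners. Suppose a bundle $A^*_i$ of this type has at least two goods, and let $j$ be its least valuable one. Then $v(A_i^*)-v_j\le\ell$, since otherwise moving $j$ to the agent of value $\ell$ would increase the product. It follows, as in \cite{BKV18a}, that $v(A^*_i)\le2\ell<4$. Rounding to weights adds at most $m/M\le1$. Hence every bundle of this type is a configuration or a single big good. Thus $A^*$ is a plan, and its score is at least $\ln\Pi(A^*)$ because $w_j\ge v_j$.
\end{proof}

The next lemma replaces each lottery over configurations by a fractional bundle with its own precision. Its bounds do not depend on the number of agents.

\begin{lemma}
\label{lem:Main}
Fix an optimal plan and a type. Let $I$ be the set of agents of this type that hold configurations, and let $y$ denote their lotteries. In time polynomial in $|\I|$, $1/\delta$ and the size of the plan, \AlgCoarsen{} computes a fractional bundle $x_i$ and a precision $\eta_i$ for every $i\in I$, such that
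\begin{enumerate}
\item[(i)] $\sum_{i\in I}x_i=\sum_{i\in I}\sum_Sy_{i,S}\,S$;
\item[(ii)] $x_i(K)$ is an integer for every large $\eta_i$-class $K$, and $8/9\le w(x_i)\le45/8$;
\item[(iii)] $\sum_{i\in I}\eta_i^2=\O(\delta\log\delta^{-1})$;
\item[(iv)] $\sum_{i\in I}\varphi(w(x_i))\ge\sum_{i\in I}\sum_Sy_{i,S}\,\varphi(w(S))-\O(\delta\log\delta^{-1})$.
\end{enumerate}
\end{lemma}

Property (ii) is what makes a bundle cheap to round.

\begin{lemma}
\label{lem:Bundle}
Suppose $x_i$ satisfies (ii) with precision $\eta$, and let $A_i$ be the random bundle that \AlgProduct{} obtains from Fact~\ref{fact:Rounding}. Then $5/8\le w(A_i)\le7$ in every outcome, and $\mathbb E[\varphi(w(A_i))]\ge\varphi(w(x_i))-98\eta^2$.
\end{lemma}
\begin{proof}
A prefix that ends with the last good of a large class has integer mass under $x_i$. Hence $|A_i\cap K|=x_i(K)$ for each large class $K$, which gives $|w_K(A_i)-w_K(x_i)|\le\eta\,w_K(x_i)$.

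Let $u_1\ge\dots\ge u_s$ be the weights of the goods in the small class, and set $u_{s+1}=0$. Let $\Delta_b=|A_i\cap P_b|-x_i(P_b)$, where $P_b$ consists of the first $b$ of these goods. The counts on the large classes are exact, so $|\Delta_b|\le1$. By summation by parts, the error on the small class is $|\sum_b(u_b-u_{b+1})\Delta_b|\le u_1<\eta$. Altogether,
\[
|w(A_i)-w(x_i)|\le\eta\,(w(x_i)+1)\le7\eta .
\]
The first inequality, with $\eta\le1/8$ and (ii), gives the range of $w(A_i)$. Since $\mathbb E[w(A_i)]=w(x_i)$, the linear term in the expansion of $\varphi$ at $w(x_i)$ has mean zero. By \eqref{eqn:Smooth}, the error of that expansion is at most $2(7\eta)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Product}]
Consider the scales provided by Lemma~\ref{lem:Plan}, and let $A$ be the random partial allocation computed for them. We compare $\mathbb E[\ln v_i(A_i)]$ with the scores in the plan.

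An agent that holds big goods has total mass one. It receives exactly one good, with the probabilities of its lottery, and loses nothing.

A binary agent receives $\lfloor x_i(\Gamma_i)\rfloor$ or $\lceil x_i(\Gamma_i)\rceil$ goods of $\Gamma_i$, with mean $x_i(\Gamma_i)\ge1$. Its expected logarithmic value is therefore the piecewise linear interpolation of $\ln g_i$ at $x_i(\Gamma_i)$. This interpolation is concave, so by Jensen's inequality the agent loses nothing either.

For the remaining agents, Lemmas~\ref{lem:Main} and \ref{lem:Bundle} show that $\sum_i\mathbb E[\ln w(A_i)]$ falls short of their total score by $\O(\delta\log\delta^{-1})$ per type. Also, $v_i(A_i)\ge w(A_i)-|A_i|/M\ge1/2$, and $\ln$ is $2$-Lipschitz above $1/2$. Returning from weights to values thus costs at most $2m/M\le2\delta$ in total. We conclude that
\[
\mathbb E[\ln\Pi(A)]\ge\ln\Pi(A^*)-\O(k\delta\log\delta^{-1}).
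\]
Choose $\delta$, as a function of $k$ and $\eps$, so that the error is at most $\ln(1+\eps)$. Then the best recorded outcome has the required Nash product. The bound for $\NSW$ follows from $(1+\eps)^{1/n}\le1+\eps/n$. There are at most $|\I|^k$ choices of scales, which gives the running time.

For identical valuations, we finish by running the greedy rule of \cite{BKV18a} on the allocation just found. Go through the positively valued goods by nonincreasing value. If the current good $j$ lies in $A_i$ and $v(A_i)-v_j$ exceeds the least bundle value $\ell$, move $j$ to a bundle of value $\ell$. Such a move decreases neither the product nor $\ell$. We claim that every processed good $j'$ satisfies $v(B)-v_{j'}\le\ell$, where $B$ is its current bundle. Only the bundle that receives $j$ needs checking. Its processed goods $j'$ have $v_{j'}\ge v_j$, so $\ell+v_j-v_{j'}\le\ell$. The final allocation is therefore $\EFx$.
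\end{proof}

The rest of this section proves Lemma~\ref{lem:Main}.

\paragraph{Structure of an optimal plan}
Let $\Sup$ be the set of configurations that have positive probability for some agent in $I$, and let $J$ be the set of goods that occur in them. Both sets stay fixed from now on. For $j\in S\in\Sup$, we call $w(S)-w_j$ a \emph{remainder} of $j$.

\begin{lemma}
\label{lem:Exchange}
Let $S,T\in\Sup$ and $j\in S$.
\begin{enumerate}
\item[(a)] If $w_j<\delta$, then $w(S)-w_j\le w(T)$.
\item[(b)] If $j'\in T$ is in the same $\delta$-class as $j$ and $w_j>w_{j'}$, then $w(S)-w_j\le w(T)-w_{j'}$.
\item[(c)] If $j'\in T$, the goods $j,j'$ are in different large $\delta$-classes, and $w_j>w_{j'}$, then $w(S)-w_j\le w(T)-w_{j'}+18\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $w_j>w_{j'}$ and $w(S)-w_j>w(T)-w_{j'}$. Exchange one copy of $j$ in $S$ for one copy of $j'$ in $T$. The two new weights have the same sum as before, and both lie strictly between $w(T)$ and $w(S)$. So the new multisets are configurations, and by strict concavity their total score is larger. Call this an \emph{improving exchange}.

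If (b) fails, perform the exchange on a small and equal amount of probability of $S$ and $T$. No signature changes, and neither does the total use of any good. This contradicts optimality. If (a) fails, move $j$ from $S$ to $T$ with nothing in return and argue in the same way.

For (c), we first show that two configurations $S_1,S_2\in\Sup$ with the same signature satisfy $w(S_1)-w(S_2)\le5\delta$. If $S_1$ contains a good of weight less than $\delta$, this follows from (a). Otherwise $w(S_1)\le(1+\delta)w(S_2)$, and it follows from $w(S_2)\le5$. Consequently, within one agent's lottery, any two remainders of goods in one large $\delta$-class differ by at most $5\delta+4\delta=9\delta$.

Now suppose that (c) fails, and let $K$ and $K'$ be the classes of $j$ and $j'$. Then $w(S)>w(T)+18\delta$, so $S$ and $T$ have different signatures and are held by different agents $i$ and $i'$. Every configuration in the lottery of $i$ contains a good of $K$, and every configuration in the lottery of $i'$ contains a good of $K'$. Draw one configuration from each lottery independently, and exchange two such goods. The good from $K$ is the heavier one, and by the previous paragraph it also has the strictly larger remainder. So the exchange is improving for every draw. The signature of each of the two agents changes in the same way for every draw, so the new lotteries form a plan. This again contradicts optimality.
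\end{proof}

For a weight $s$ that occurs in $J$, let $R(s)$ be the set of all remainders of goods of weight $s$. For each precision $\eta$, we partition $J$ into \emph{$\eta$-cells}. The goods of weight less than $\eta$, if there are any, form the \emph{small} cell. All other cells are \emph{large}. Two goods $j,j'$ share a large cell exactly when they lie in the same large $\eta$-class and
\[
w_j=w_{j'}\qquad\text{or}\qquad R(w_j)\cup R(w_{j'})\subseteq[b\eta,(b+1)\eta)\ \text{ for some integer }b.
\]
This is an equivalence relation. An $\eta$-cell is \emph{flat} if any two configurations of $\Sup$ that meet it differ in weight by at most $5\eta$.

\begin{lemma}
\label{lem:Cells}
There are $\O(\eta^{-1}\log\eta^{-1})$ $\eta$-cells. Each of them is flat, or is a large cell whose goods all have the same weight. For $\eta<\delta$, each $\eta$-cell lies inside a $2\eta$-cell.
\end{lemma}
\begin{proof}
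The last claim holds because both the classes and the intervals $[b\eta,(b+1)\eta)$ are nested. The small cell is flat by Lemma~\ref{lem:Exchange}(a). In a large cell with two distinct weights, all remainders are within $\eta$ of each other and all weights of goods are within $4\eta$, so that cell is flat too.

It remains to count. For a $\delta$-class $K$ that meets $J$, let $\rho_K$ be the difference between the largest and the smallest remainder of its goods. By Lemma~\ref{lem:Exchange}(c), the largest remainder in a large class exceeds the smallest remainder in any lighter large class by at most $18\delta$. All remainders lie in $[0,5]$. Telescoping over the large classes, and adding at most $5$ for the small class, gives
\begin{equation}
\label{eqn:Variation}
\sum_K\rho_K\le10+18\delta\cdot\O(\delta^{-1}\log\delta^{-1})=\O(\log\delta^{-1}).
\end{equation}

Within a $\delta$-class $K$, list the pairs $(s,r)$ with $r\in R(s)$ by increasing $s$, breaking ties by decreasing $r$. By Lemma~\ref{lem:Exchange}(b), $r$ never increases along this list. So $\lfloor r/\eta\rfloor$ changes at most $\rho_K/\eta+1$ times. Two consecutive weights $s<s'$ in one $\eta$-class belong to different cells only if $\lfloor r/\eta\rfloor$ is not constant on $R(s)\cup R(s')$. Each change accounts for at most two such pairs of weights. The number of cells is therefore at most the number of $\eta$-classes plus $2\sum_K(\rho_K/\eta+1)$. By \eqref{eqn:Variation} and $\eta\le\delta$, this is $\O(\eta^{-1}\log\eta^{-1})$.
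\end{proof}

\paragraph{Rounding from fine to coarse}
\AlgCoarsen{} keeps a set $U$ of \emph{active} agents and a \emph{stock} $z\in\mathbb R_{\ge0}^J$ of goods not yet handed out. The \emph{demand} is $d=\sum_{i\in U}\sum_Sy_{i,S}\,S$, always evaluated for the current $U$ and $y$. In each round, the lotteries are changed so that most of them become deterministic. The stock in each cell is then shared in proportion to demand, and the agents with deterministic lotteries leave with their shares. Shares are measured by count in large cells and by weight in the small cell. Accordingly, let $q_C(a)=a(C)$ if $C$ is a large cell, and $q_C(a)=w_C(a)$ if $C$ is the small cell.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{The lotteries $y$ of the agents $I$ in an optimal plan.}
\KwOut{A fractional bundle $x_i$ and a precision $\eta_i$ for each $i\in I$.}
\BlankLine
Set $U\leftarrow I$ and $z\leftarrow d$. Let $\eta_0$ be the largest precision that is at most $1/n$.\;
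\For{$\eta=\eta_0,2\eta_0,\dots,\delta$}{
  Replace the lotteries of $U$ by an optimal vertex of the following linear program: maximize $\sum_{i\in U}\sum_Sy_{i,S}\,\varphi(w(S))$ over lotteries with supports inside the current ones, keeping $d(C)$ and $w_C(d)$ unchanged for every $\eta$-cell $C$.\label{line:LP}\;
  For each $S$ in the support of an active agent, define $a^S$ by $a^S_j=z_j\,q_C(S)/q_C(d)$ for every $\eta$-cell $C$ and $j\in C$, where $0/0=0$.\label{line:Share}\;
  Let $Q$ be the set of active agents with deterministic lotteries. If $\eta=\delta$, let $Q=U$.\;
  For each $i\in Q$, set $x_i\leftarrow\sum_Sy_{i,S}\,a^S$ and $\eta_i\leftarrow\eta$.\;
  Set $z\leftarrow z-\sum_{i\in Q}x_i$ and $U\leftarrow U\setminus Q$.\;
}
\caption{From Lotteries to Fractional Bundles (\AlgCoarsen{})}
\label{alg:Coarsen}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:Main}]
For $a,b\in\mathbb R_{\ge0}^J$, write $a\approx_\eta b$ if $a(C)=b(C)$ for every large $\eta$-cell $C$, and $w_C(a),w_C(b)$ are within a factor of $1+\eta$ of each other for the small cell. The weights are then within a factor of $1+\eta$ on every cell. In particular,
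\begin{equation}
\label{eqn:CellError}
|w_C(a-b)|\le\eta\,w_C(b)\qquad\text{for every $\eta$-cell }C.
\end{equation}
The relation $\approx_\eta$ is preserved by nonnegative linear combinations. For $\eta<\delta$ it implies $\approx_{2\eta}$, because cells are nested and a large $2\eta$-cell is a union of large $\eta$-cells.

\emph{Properties (i) and (ii).}
We claim that $z\approx_\eta d$ at the start of round $\eta$. Initially $z=d$. Line~\ref{line:LP} preserves the relation. Given the relation, $z$ vanishes on every cell with $q_C(d)=0$, and the vectors in line~\ref{line:Share} satisfy
\begin{equation}
\label{eqn:Shares}
a^S\approx_\eta S\qquad\text{and}\qquad\sum_{i\in U}\sum_Sy_{i,S}\,a^S=z.
\end{equation}
At the end of the round, the stock equals the same sum taken over the agents that remain active. Thus $z\approx_\eta d$ still holds, and the claim follows for the next round.

By \eqref{eqn:Shares}, the last round hands out all remaining stock, which proves (i). An agent that leaves with a deterministic lottery on $S$ has $x_i\approx_{\eta_i}S$, so its mass on each large $\eta_i$-class is an integer. Any other agent leaves in round $\delta$. All configurations in its lottery have the same signature, so its mass on each large $\delta$-class is the corresponding entry of that signature. In both cases $w(x_i)$ lies between $1/(1+\delta)$ and $5(1+\delta)$. This proves (ii).

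\emph{Property (iii).}
Let $N_\eta$ be the number of active agents at the start of round $\eta$. If there are $D$ cells, the program in line~\ref{line:LP} has $|U|+2D$ equations besides nonnegativity. A vertex has at most that many positive variables, and each agent needs at least one. So at most $2D$ lotteries are not deterministic. Together with Lemma~\ref{lem:Cells} and $N_{\eta_0}\le n\le1/\eta_0$, this gives $N_\eta=\O(\eta^{-1}\log\eta^{-1})$ in every round. Hence
\begin{equation}
\label{eqn:Series}
\sum_{i\in I}\eta_i^2\le\sum_\eta N_\eta\,\eta^2=\O\Bigl(\sum_{\eta\in\{\delta,\delta/2,\dots\}}\eta\log\eta^{-1}\Bigr)=\O(\delta\log\delta^{-1}).
\end{equation}

\emph{Property (iv).}
For each $\eta$-cell $C$, fix a configuration $S_C\in\Sup$ that meets $C$, and define the linear function
\[
\Lambda_\eta(a)=\sum_{\eta\text{-cells }C}\varphi'(w(S_C))\,w_C(a).
\]
We need two estimates. The first is that, for $S\in\Sup$ and $a\approx_\eta S$,
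\begin{equation}
\label{eqn:Taylor}
\varphi(w(a))\ge\varphi(w(S))+\Lambda_\eta(a-S)-150\eta^2 .
\end{equation}
Indeed, $|w(a-S)|\le5\eta$ by \eqref{eqn:CellError}, so \eqref{eqn:Smooth} gives $\varphi(w(a))\ge\varphi(w(S))+\varphi'(w(S))\,w(a-S)-50\eta^2$. Consider a cell $C$ with $w_C(a-S)\ne0$. It meets $S$, by \eqref{eqn:CellError}. It is not a large cell of equal weights, since there equal counts give equal weight. By Lemma~\ref{lem:Cells} it is flat, and so $|\varphi'(w(S))-\varphi'(w(S_C))|\le20\eta$. Replacing $\varphi'(w(S))\,w(a-S)$ by $\Lambda_\eta(a-S)$ therefore costs at most $20\eta\cdot\eta\,w(S)\le100\eta^2$.

The second estimate is that, for $\eta<\delta$ and $a\approx_\eta b$,
\begin{equation}
\label{eqn:Level}
|\Lambda_{2\eta}(a-b)-\Lambda_\eta(a-b)|\le40\eta^2\,w(b).
\end{equation}
To see this, take an $\eta$-cell $C$ and the $2\eta$-cell $C'$ containing it. If $C'$ is flat, then the coefficients of $w_C$ in the two functions differ by at most $4\cdot10\eta$, since both $S_C$ and $S_{C'}$ meet $C'$. Otherwise $C'$, and hence $C$, is a large cell of equal weights, and $w_C(a-b)=0$. Summing over $C$ and using \eqref{eqn:CellError} gives \eqref{eqn:Level}.

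Let $\bar y_i$ be the lottery that agent $i$ holds when it leaves, and let $\bar d_i=\sum_S\bar y_{i,S}\,S$. Concavity and \eqref{eqn:Taylor} give
\begin{equation}
\label{eqn:Agent}
\varphi(w(x_i))\ge\sum_S\bar y_{i,S}\,\varphi(w(S))+\Lambda_{\eta_i}(x_i-\bar d_i)-150\eta_i^2 .
\end{equation}
We sum this over $i\in I$. Line~\ref{line:LP} never lowers the total rational score, so the first terms add up to at least the initial score minus $\O(\delta)$. The last terms are bounded by \eqref{eqn:Series}. It remains to bound the linear terms.

Let $e_\eta$ be the value of $z-d$ at the start of round $\eta$, and let $e_{2\delta}$ be its value at termination. Then $e_{\eta_0}=e_{2\delta}=0$. Line~\ref{line:LP} preserves every $w_C(d)$, and hence $\Lambda_\eta(z-d)$. When agent $i$ leaves, $z-d$ decreases by $x_i-\bar d_i$. Therefore
\[
\sum_{i:\,\eta_i=\eta}\Lambda_\eta(x_i-\bar d_i)=\Lambda_\eta(e_\eta)-\Lambda_\eta(e_{2\eta}).
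\]
At the end of a round $\eta<\delta$, we have $z\approx_\eta d$ and $w(d)\le5N_{2\eta}$. Summing over the rounds and applying \eqref{eqn:Level} and \eqref{eqn:Series}, we get
\[
\Bigl|\sum_{i\in I}\Lambda_{\eta_i}(x_i-\bar d_i)\Bigr|
=\Bigl|\sum_{\eta_0\le\eta<\delta}\bigl(\Lambda_{2\eta}(e_{2\eta})-\Lambda_\eta(e_{2\eta})\bigr)\Bigr|
\le\sum_{\eta_0\le\eta<\delta}200\,N_{2\eta}\,\eta^2=\O(\delta\log\delta^{-1}).
\]
With \eqref{eqn:Agent}, this proves (iv).

\emph{Running time.}
There are $\O(1+\log n)$ rounds. After scaling by $M$, each linear program has an integer constraint matrix with entries at most $5M^2$. So each round multiplies the common denominator of the lotteries by a subdeterminant of polynomial bit length. Each round also multiplies $z_j$ by the ratio of the values of $q_C(d)$ after and before the agents of $Q$ leave. All numbers therefore have polynomial bit length.
\end{proof}

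\begin{remark}
\label{rem:Vanishing}
For fixed $k$, the dependence of the running time on $\delta$ is $2^{2^{\O(\delta^{-1}\log^2\delta^{-1})}}$. The algorithm thus remains polynomial for $\eps=(\log\log n)^{-1/2}$. So a single polynomial-time algorithm achieves a ratio for the Nash product that tends to $1$ as the number of agents grows.
\end{remark}

\section{Smooth Objectives: Proof of Theorem~\ref{thm:Smooth}}
\label{sec:Smooth}

We now apply the same lemmas to other objectives.
\ThmSmooth*

Since $F$ need not be increasing, the main change is that no good may be left over.

\begin{proof}
Goods of value zero can be ignored. Among the optimal allocations, let $B$ minimize $\sum_iv(B_i)^2$. Then $B$ is $\EFx$: moving a good that violates the condition would not lower the concave objective, and would lower the sum of squares. In particular, a good worth at least the average bundle value is alone in its bundle.

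As in \cite{AAWY98}, we give such a good to one agent, remove both, and repeat. The average does not increase. If at most one agent or no good remains, the problem is solved. Otherwise, let $n$, $m$ and $B$ refer to the remaining instance, in which every good is worth less than the average $\mu'\le\mu$. A most valuable bundle of $B$ then has at least two goods, so it is worth at most twice the least valuable bundle. Hence all bundle values lie in $[\mu'/2,2\mu']$.

Divide the values by the scale $h=\mu'/2$. No good is big, and every bundle of $B$ is a configuration. Define
\[
\varphi(s)=\frac{F(hs)}{\beta h^2}-\frac{\delta s^2}{n}.
\]
This function satisfies \eqref{eqn:Smooth}, because $7h\le4\mu$. Its second differences on multiples of $1/M$ are at most $-2\delta/(nM^2)$. Rational approximations with error less than $\delta/(2nM^2)$ therefore keep it strictly concave.

Run \AlgProduct{} with this single scale and this $\varphi$, and require plans to use \emph{exactly} one unit of each good. An optimal plan is computed as in Lemma~\ref{lem:Plan}, and $B$ is a plan. The exchanges in Lemma~\ref{lem:Exchange} preserve the use of every good, so Lemmas~\ref{lem:Main}--\ref{lem:Cells} hold unchanged. By Lemma~\ref{lem:Main}(i), every outcome $A$ of Fact~\ref{fact:Rounding} assigns all goods. Moreover,
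\[
\mathbb E\Bigl[\sum_i\varphi(w(A_i))\Bigr]\ge\sum_i\varphi(w(B_i))-\O(\delta\log\delta^{-1}).
\]
Let $X$ be $B$ or any outcome $A$. Its bundle values and weights lie in $[1/2,7]$, where $|\varphi'-\varphi'(1)|\le24$. Since $w([m])-v([m])\le\delta$, we have
\[
\sum_i\varphi(w(X_i))-\sum_i\varphi(v(X_i))=\varphi'(1)\bigl(w([m])-v([m])\bigr)\pm\O(\delta).
\]
The main term on the right does not depend on $X$, so the comparison of $A$ with $B$ also holds for $v$ in place of $w$. The quadratic term in $\varphi$ contributes at most $49\delta$ in total. After undoing the scaling, the best outcome is within $\O(\beta h^2\delta\log\delta^{-1})$ of the optimum. Since $h\le\mu$, a suitable $\delta=\delta(\eps)$ gives the theorem.
\end{proof}

Two special cases strengthen classical guarantees. The first improves the factor $1+\eps$ of \cite{AAWY98}. The second bounds the Euclidean norm of the vector of overflows, where the dual approximation scheme of \cite{HS87} bounds its largest entry.

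\begin{corollary}
\label{cor:Scheduling}
For every fixed $\eps>0$, the following can be done in polynomial time.
\begin{enumerate}
\item[(a)] For a fixed integer $p\ge2$, schedule jobs on $n$ identical machines so that the sum of the $p$-th powers of the loads is within a factor of $1+\eps/n$ of its minimum.
\item[(b)] Given items that fit into $n$ unit bins, assign them to $n$ bins so that the loads $L_i$ satisfy $\sum_i\max\{L_i-1,0\}^2\le\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:Smooth} applies to rational sizes after clearing denominators. For (a), take $F(s)=-s^p$ and $\beta=p(p-1)(4\mu)^{p-2}$, and note that the minimum is at least $n\mu^p$. For (b), take $F(s)=-\max\{s-1,0\}^2$ and $\beta=2$. Here $\mu\le1$ and the optimum is zero. In both cases, rescale $\eps$ by a constant.
\end{proof}

\section{Hardness: Proof of Theorem~\ref{thm:Hardness}}
\label{sec:Hardness}

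The last result shows that the error in Theorem~\ref{thm:Product} cannot be reduced by a power of $n$.
\ThmHardness*

The proof pads the usual reduction from \textsc{3-Partition}. Strong NP-hardness and the absence of a fully polynomial scheme are already known for this problem; see, for example, \cite{NE26}.

\begin{proof}
An instance of \textsc{3-Partition} consists of $3N$ integers strictly between $b/4$ and $b/2$, with sum $Nb$. It is NP-hard to decide whether they can be split into $N$ groups of sum $b$, even when $b$ is polynomially bounded in $N$ \cite{GJ79}. Let $n=\max\{N,(2b^2)^{\lceil1/c\rceil}\}$. Create $n$ identical agents, one good for each integer, and $n-N$ further goods of value $b$. This instance has polynomial size.

All agents can get value exactly $b$ if and only if the split exists, because each added good must then be alone in its bundle. In that case the optimal product is $b^n$. Every other vector of $n$ nonnegative integers with sum $nb$ majorizes $(b+1,b,\dots,b,b-1)$, so its product is at most $b^n(1-b^{-2})$. Hence any approximation of the product within $1+b^{-2}$ decides the instance. Finally, $n^{-c}\le1/(2b^2)$ gives
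\[
1+n^{-c}\le(1+n^{-1-c})^n\le\exp(n^{-c})\le1+2n^{-c}\le1+b^{-2},
\]
which covers both statements.
\end{proof}

\begin{remark}
Some bound on the number of types is needed in Theorem~\ref{thm:Product}, since for unrestricted additive valuations the Nash product is NP-hard to approximate within $\gamma^n$ for some $\gamma>1$ \cite{Lee17}. For identical valuations, the smallest error achievable for the product in polynomial time tends to zero (Remark~\ref{rem:Vanishing}), but not polynomially fast unless $\mathrm{P}=\mathrm{NP}$. Its exact rate remains open.
\end{remark}

\begin{thebibliography}{AAWY98}
\small

\bibitem[AAWY98]{AAWY98}
N.~Alon, Y.~Azar, G.~J. Woeginger, and T.~Yadid.
Approximation schemes for scheduling on parallel machines.
\emph{Journal of Scheduling}, 1(1), 1998.

\bibitem[BCKM13]{BCKM13}
E.~Budish, Y.-K. Che, F.~Kojima, and P.~Milgrom.
Designing random allocation mechanisms: Theory and applications.
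\emph{American Economic Review}, 103(2), 2013.

\bibitem[BKV18a]{BKV18a}
S.~Barman, S.~K. Krishnamurthy, and R.~Vaish.
Greedy algorithms for maximizing Nash social welfare.
In \emph{AAMAS}, 2018.

\bibitem[BKV18b]{BKV18b}
S.~Barman, S.~K. Krishnamurthy, and R.~Vaish.
Finding fair and efficient allocations.
In \emph{EC}, 2018.

\bibitem[BRVW21]{BRVW21}
M.~Buchem, L.~Rohwedder, T.~Vredeveld, and A.~Wiese.
Additive approximation schemes for load balancing problems.
In \emph{ICALP}, 2021.

\bibitem[CG15]{CG15}
R.~Cole and V.~Gkatzelis.
Approximating the Nash social welfare with indivisible items.
In \emph{STOC}, 2015.

\bibitem[CKM$^+$16]{CKM16}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
In \emph{EC}, 2016.

\bibitem[DA26]{DA26}
I.~Doron-Arad.
Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin.
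arXiv:2611.09447, 2026.

\bibitem[DS15]{DS15}
A.~Darmann and J.~Schauer.
Maximizing Nash product social welfare in allocating indivisible goods.
\emph{European Journal of Operational Research}, 247(2), 2015.

\bibitem[FL24]{FL24}
Y.~Feng and S.~Li.
A note on approximating weighted Nash social welfare with additive valuations.
In \emph{ICALP}, 2024. arXiv:2404.15607.

\bibitem[GHMV22]{GHMV22}
J.~Garg, E.~Husi\'c, A.~Murhekar, and L.~A. V\'egh.
Tractable fragments of the maximum Nash welfare problem.
In \emph{WINE}, 2022.

\bibitem[GJ79]{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem[HS87]{HS87}
D.~S. Hochbaum and D.~B. Shmoys.
Using dual approximation algorithms for scheduling problems: Theoretical and practical results.
\emph{Journal of the ACM}, 34(1), 1987.

\bibitem[IK22]{IK22}
A.~Inoue and Y.~Kobayashi.
An additive approximation scheme for the Nash social welfare maximization with identical additive valuations.
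arXiv:2201.01419, 2022.

\bibitem[Jan10]{J10}
K.~Jansen.
An EPTAS for scheduling jobs on uniform processors: Using an MILP relaxation with a constant number of integral variables.
\emph{SIAM Journal on Discrete Mathematics}, 24(2), 2010.

\bibitem[JKV16]{JKV16}
K.~Jansen, K.-M. Klein, and J.~Verschae.
Closing the gap for makespan scheduling via sparsification techniques.
In \emph{ICALP}, 2016. arXiv:1604.07153.

\bibitem[Kan87]{K87}
R.~Kannan.
Minkowski's convex body theorem and integer programming.
\emph{Mathematics of Operations Research}, 12(3), 1987.

\bibitem[KK82]{KK82}
N.~Karmarkar and R.~M. Karp.
An efficient approximation scheme for the one-dimensional bin-packing problem.
In \emph{FOCS}, 1982.

\bibitem[KMM$^+$18]{KMM18}
A.~Kurpisz, M.~Mastrolilli, C.~Mathieu, T.~M\"omke, V.~Verdugo, and A.~Wiese.
Semidefinite and linear programming integrality gaps for scheduling identical machines.
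\emph{Mathematical Programming}, 172, 2018.

\bibitem[Lee17]{Lee17}
E.~Lee.
APX-hardness of maximizing Nash social welfare with indivisible items.
\emph{Information Processing Letters}, 122, 2017.

\bibitem[Len83]{L83}
H.~W. Lenstra, Jr.
Integer programming with a fixed number of variables.
\emph{Mathematics of Operations Research}, 8(4), 1983.

\bibitem[NE26]{NE26}
T.~T. Nguyen and K.~Elbassioni.
Maximizing $p$-mean social welfare in the high-multiplicity setting: Few agent types and few item types.
arXiv:2610.04417, 2026.

\bibitem[NR14]{NR14}
T.~T. Nguyen and J.~Rothe.
Minimizing envy and maximizing average Nash social welfare in the allocation of indivisible goods.
\emph{Discrete Applied Mathematics}, 179, 2014.

\bibitem[Ope26]{OAI26}
OpenAI.
Additive hardness and unbounded configuration gaps in bin packing.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[ST93]{ST93}
D.~B. Shmoys and \'E.~Tardos.
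An approximation algorithm for the generalized assignment problem.
\emph{Mathematical Programming}, 62, 1993.

\bibitem[Vis26]{V26}
V.~Viswanathan.
A better-than-$e^{1/e}$ approximation algorithm for Nash social welfare under additive valuations.
arXiv:2607.13340, 2026.

\end{thebibliography}

\end{document}
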